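# The strength of non-minimal covers on random fixed-charge transportation problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the pure fixed-charge transportation problem with $n$ sources and $n$ sinks. Supplies and demands are uniform on $\{1,\dots,B\}$, conditioned on balance, where $B$ is at least linear and at most polynomial in $n$. Fixed costs are i.i.d., bounded, and bounded away from zero. We prove that the following statements hold with high probability. The up-lifted minimal cover inequalities of the node knapsacks close a vanishing fraction of the integrality gap. In contrast, $2n$ two-partition cover inequalities, one per node, close all but a vanishing fraction of it if and only if $B=o(n^2)$. For every $B$ in our range, these $2n$ inequalities are asymptotically as strong as all valid inequalities on $o(n^2)$ arcs together. We also determine the exponent of the smallest branch-and-bound tree under variable branching. For $n\ll B\ll n^2$, this tree has size $n^{(2/3+o(1))n}$. With all up-lifted minimal cover inequalities, size $n^{(1/3-o(1))n}$ is still needed to certify the bound that the two-partition inequalities give at the root.

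Keywords: `Knapsack polytope, Non-minimal cover, Fixed-charge transportation problem, Integrality gap, Branch-and-cut, Probabilistic analysis`

## 1 Introduction

In the fixed-charge transportation problem (FCTP), supplies are shipped from sources to sinks, and a fixed cost is paid for every arc used. The arcs opened at a node must have enough capacity to serve it. Every node therefore contributes a binary knapsack set, whose valid inequalities (VIs) can be used as cuts.

The classical choice is the family of lifted minimal cover inequalities (Balas, 1975; Balas and Zemel, 1978). Anand et al. (preprint) instead derive partition cover inequalities from non-minimal covers. The simplest is the two-partition cover inequality (2PCI), which in complemented variables is the pitch-2 inequality of Faenza et al. (2018). On the random instances of Agarwal and Aneja (2012) and Roberti et al. (2015), Anand et al. observe markedly better bounds and running times. They use only covers that omit at most one arc, and suggest separation over the remaining covers as a next step. This raises three questions. Why do these cuts work so well? Could minimal covers do the same? How much would a richer family gain?

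Existing theory addresses other settings. Chen et al. (2025) study the worst-case approximability of FCTP. Chvátal (1980) gives exponential lower bounds for random knapsack problems with large coefficients, and Hunsaker and Tovey (2005) extend them to simple lifted covers. Frieze and Pegden (2017) bound from below the size of branch-and-bound trees for the random Euclidean traveling salesman problem. Dey et al. (2023) obtain polynomial trees for random binary programs with a fixed number of rows. Basu et al. (2023) compare branching and cutting on constructed instances, and Dey et al. (2015) study approximation by sparse inequalities. We know of no asymptotic analysis of cuts or tree sizes for random FCTP.

We answer the three questions for pure FCTP with i.i.d. costs in a bounded positive range. Supplies and demands are uniform on $\{1,\dots,B\}$, with $B$ between linear and polynomial in $n$. Scale the costs so that the lower end of their support is 1. For $n\ll B$, our results give the following values with high probability, up to $o(n)$.

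| | $n\ll B\ll n^2$ | $n^{k-2}\ll B\ll n^{k-1}$, $k\ge4$ |
|---|---|---|
| Linear programming (LP) bound | $n$ | $n$ |
| With all up-lifted minimal covers | $n$ | $n$ |
| With one 2PCI per node | $4n/3$ | $4n/3$ |
| With all VIs on $o(n^2)$ arcs, including the 2PCIs | $4n/3$ | $4n/3$ |
| Optimal value | $4n/3$ | $2n(1-1/k)$ |

The fourth row includes all partition covers, all single-node flow covers, and every cut derived from $o(n)$ flow equations and the bounds on their arcs. The 2PCIs also close the gap when $B$ is proportional to $n$, although the optimal value then depends on the whole cost distribution.

Section 2 compares the 2PCI bound with the optimal value. Section 3 bounds the strength of other inequalities. Section 4 treats tree sizes, and Section 5 concludes.

## 2 Bounds based on Non-Minimal Covers

Let $S$ and $T$ be sets of $n$ sources and $n$ sinks, with supplies $a_i$ and demands $b_j$ of equal total. Put $m_{ij}=\min\{a_i,b_j\}$. The pure FCTP is

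$$\min\Big\{\sum_{i,j}f_{ij}y_{ij}:\ \sum_jx_{ij}=a_i,\ \sum_ix_{ij}=b_j,\ 0\le x_{ij}\le m_{ij}y_{ij},\ y_{ij}\in\{0,1\}\Big\}.\tag{1}$$

The *weight* $w_v$ of a node $v$ is its supply or demand, and $\delta(v)$ is the set of its arcs. A nonempty set of nodes is *zero-sum* if its supply equals its demand. The *node knapsack* at $v$ is $\sum_{e\in\delta(v)}m_ey_e\ge w_v$. In the variables $1-y_e$, the whole set $\delta(v)$ is a cover with surplus $w_v$. Its 2PCI reads

$$\sum_{e\in\delta(v):\,m_e<w_v}y_e+2\sum_{e\in\delta(v):\,m_e=w_v}y_e\ \ge\ 2.\tag{2PCI}$$

It is valid because a single arc with $m_e<w_v$ cannot serve $v$. We use all $2n$ of these inequalities, whether or not they define facets.

A *lifted minimal cover inequality* (LCI) is a VI of a node knapsack of the form

$$\sum_{e\in C}(1-y_e)+\sum_{e\notin C}\alpha_e(1-y_e)\le|C|-1,$$

where $C$ is a minimal cover and $\alpha\ge0$. This includes sequential and simultaneous up-lifting, but not down-lifting. Our notation is as follows.

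| Symbol | Meaning |
|---|---|
| $Z_{IP}$, $Z_{LP}$ | optimal values of (1) and of its LP relaxation |
| $Z_{MC}$ | LP bound with all LCIs |
| $Z_{2P}$ | LP bound with the $2n$ inequalities (2PCI) |
| $Z_\gamma$ | LP bound with all VIs in $(x,y)$ that involve at most $\gamma n^2$ arcs |
| $W$ | maximum of $\sum_e(4/3-f_e)$ over matchings of arcs whose two ends have equal weight |

**The random model.** Throughout, $c_0n\le B\le n^{c_1}$ for fixed positive constants $c_0,c_1$. In the *free model*, the $2n$ weights are independent and uniform on $\{1,\dots,B\}$. The costs are independent of the weights and i.i.d., with a fixed distribution of bounded support whose least point is 1. A *random instance* is drawn from the free model conditioned on balance. We write whp for "with probability tending to 1". For fixed $\eta>0$, an arc is *cheap* if $f_e\le1+\eta$. This event has probability $p=p(\eta)>0$.

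Balance has probability $\sum_s\Pr(\sum_ia_i=s)^2\ge1/(nB)$. Hence events of superpolynomially small probability in the free model remain negligible after conditioning. In particular, the bounded differences inequality gives the following principle.

> (C) Suppose that a quantity changes by $O(1)$ when the weight of one node and the costs of its arcs are changed. Then, on a random instance, it is whp within $o(n)$ of its expectation in the free model.

**Proposition 1.** *Every instance with all $f_e\ge1$ satisfies $Z_{LP}\ge n$ and $Z_{2P}\ge4n/3-W$.*

*Proof.* Since $m_e\le w_v$, the LP relaxation implies $y(\delta(v))\ge1$ at every node. This gives the first bound.

By duality for bipartite matching, there are numbers $u_v\in[0,1/3]$ with total $W$ such that $u_i+u_j\ge4/3-f_{ij}$ whenever $a_i=b_j$. Add the 2PCIs with multipliers $\mu_v=1/3-u_v/2$.

An arc with unequal end weights has coefficient 2 at its lighter end and 1 at its heavier end. Its total coefficient is thus at most $1\le f_{ij}$. An arc with equal end weights has total coefficient $4/3-u_i-u_j\le f_{ij}$. The right-hand side is $2\sum_v\mu_v=4n/3-W$. □

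**Example 1.** *Let $a=(9,6,2)$, $b=(8,5,4)$, and $f\equiv1$. The flow $x_{11}=8$, $x_{22}=5$, $x_{33}=2$, $x_{13}=x_{23}=1$ shows that $Z_{LP}\le7/2$. Here $W=0$, so $Z_{2P}\ge4$. The identities $9=5+4$ and $6+2=8$ give a solution with four arcs. Hence $Z_{2P}=Z_{IP}$.*

To find such identities in a random instance, we use the fractional form of the Frankl–Rödl–Pippenger theorem (Kahn, 1996):

> For all $k$ and $\eta>0$ there is $\sigma>0$ with the following property. Let $t$ be a fractional matching of a $k$-uniform hypergraph with $\sum_{A\ni u,v}t(A)\le\sigma$ for all $u\ne v$. Then the hypergraph has a matching of size at least $(1-\eta)\sum_At(A)$.

**Proposition 2.** *Fix $k\ge3$ and let $B=o(n^{k-1})$. Whp, $Z_{IP}\le4n/3-W+o(n)$ if $k=3$, and $Z_{IP}\le2n(1-1/k)+o(n)$ if $k\ge4$.*

*Proof.* Fix a small $\eta>0$. Let $\Psi$ be the least total price of a partition of the nodes into parts of three kinds:

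- zero-sum pairs, each priced at the cost of its arc;
- zero-sum $k$-sets all of whose arcs are cheap, each priced at $(k-1)(1+\eta)$;
- singletons, each priced at the largest possible cost.

A zero-sum set can be served by a forest, and in a balanced instance the singletons together are balanced. Thus $Z_{IP}\le\Psi$. Principle (C) applies to $\Psi$ and $W$, so it suffices to bound $\mathbb E\Psi$ in the free model.

*A measure on zero-sum tuples.* Let $\Omega=\{\pm1,\dots,\pm B\}$. Give each $(s_1,s_2,s_3)\in\Omega^3$ with sum zero a probability proportional to $\max_l|s_l|-2$. This is a discrete version of a distribution from the Colonel Blotto game (Gross and Wagner, 1950). Its marginals are uniform, because for $1\le s\le B$,

$$(s-1)(s-2)+2\sum_{r=s+1}^B(r-2)=(B-1)(B-2).$$

Form a $k$-tuple from pairs $(s,-s)$ with $s$ uniform on $\Omega$, together with one such triple if $k$ is odd. Add $(\xi_1,\dots,\xi_{k-1},-\sum_l\xi_l)$, where the $\xi_l$ are independent uniform integers in $[-\eta B,\eta B]$. Permute the coordinates at random, and keep only outcomes in $\Omega^k$ with distinct absolute values.

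The result is a symmetric measure $\pi$ on zero-sum tuples, of mass $1-O(\eta)$. Its one-dimensional marginal $\pi_1$ is at most $1/(2B)$ everywhere, and its atoms are $O_\eta(B^{1-k})$.

*A fractional matching.* Condition on the partition of the nodes into classes of equal weight and on the costs inside the classes. The class weights are then uniformly random distinct numbers, and the other costs remain independent. The squared class sizes have expected sum $O(n)$. Outside an event of probability $\eta$, their sum is therefore $O_\eta(n)$.

If $k=3$, remove the nodes of a matching attaining $W$, chosen using only the conditioned data. If $k\ge4$, remove nothing. Let $N$ nodes survive, half on each side. We may assume $N\ge\eta n$, since otherwise they can all be singletons.

Let $A$ be a set of $k$ survivors from distinct classes. Write $s_A$ for its vector of weights, with minus signs for sinks. Let $\chi_A$ be the indicator that all its arcs are cheap, divided by the probability of that event. Put

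$$t(A)=(k-1)!\,N^{1-k}(2B)^k\,\pi(s_A)\,\chi_A,\qquad d(v)=\sum_{A\ni v}t(A),\qquad d(u,v)=\sum_{A\ni u,v}t(A).$$

For fixed $j$, any $j$ classes take given distinct weights with probability $(1+o(1))B^{-j}$. Summing over sign patterns gives $\mathbb E\sum_vd(v)=(1-O(\eta))N$.

In $\mathbb E\sum_vd(v)^2$, the pairs $A,A'$ whose only common class is that of $v$ contribute at most

$$(1+o(1))\,N\cdot2B\sum_s\pi_1(s)^2\le(1+o(1))N.$$

There are $O_\eta(N^{2k-j})$ pairs that share a node and meet exactly $j\ge2$ common classes. Both sets are zero-sum with probability $O(B^{-2})$ if $j<k$, and $O(B^{-1})$ if $j=k$. These pairs contribute $O_\eta(1+BN^{2-k})=o(N)$ in total. Consequently,

$$\mathbb E\sum_v(d(v)-1)^2=O(\eta N),\qquad \mathbb E\sum_{u\ne v}d(u,v)^2=o(N).$$

Divide each $t(A)$ by $\max\{1,\max_{v\in A}d(v)\}$. This produces a fractional matching and loses at most $\sum_v(d(v)-1)^+$, whose expectation is $O(\sqrt\eta N)$. Next, delete the sets containing a pair with $d(u,v)>\sigma$. This loses at most $\sum d(u,v)^2/\sigma$, whose expectation is $o(N)$.

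The quoted theorem now covers all but $O(\sqrt\eta N)$ survivors in expectation. The survivors thus have expected price at most $(1-1/k)N+O(\sqrt\eta n)$. When $k=3$, the removed pairs cost $\frac23(2n-N)-W$. Letting $\eta\to0$ completes the proof. □

**Theorem 1.** *On a random instance, the following hold whp, where $c>0$ denotes a constant independent of $n$.*

*(a) $Z_{IP}\ge Z_{2P}\ge(1+c)n$.*

*(b) If $B=o(n^2)$, then both $Z_{2P}$ and $Z_{IP}$ equal $4n/3-W+o(n)$.*

*(c) If $B/n^2$ is bounded away from zero, then $Z_{IP}\ge(4/3+c)n$.*

*(d) If $n^{k-2}\ll B\ll n^{k-1}$ for a fixed $k\ge4$, then $Z_{IP}=2n(1-1/k)+o(n)$.*

*Proof.* (a) In the free model, a source has no sink of equal weight with probability $(1-1/B)^n$, which is bounded away from zero. Each arc contributes at most $1/3$ to $W$. Apply (C) and Proposition 1.

(b) Combine Propositions 1 and 2.

(c) Let $\nu_j$ be the largest number of disjoint zero-sum $j$-sets. Principle (C) applies to it, and $\mathbb E\nu_j=O(n^j/B)$ in the free model. Every component of a feasible solution is zero-sum. The number of arcs is at least $2n$ minus the number of components. Hence, for every $k$,

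$$Z_{IP}\ge2n(1-1/k)-\sum_{j<k}(1-j/k)\nu_j.\tag{2}$$

Expose the weight of a node $v$, and then the other weights one at a time. To keep $v$ out of every zero-sum triple, each new weight must avoid at most $2n$ values. This succeeds with probability at least $(1-2n/B)^{2n}\ge c'>0$. Thus $\nu_3\le(1-c')2n/3+o(n)$ and $\nu_2=o(n)$ whp. Use (2) with $k=4$.

(d) Here $\nu_j=o(n)$ whp for all $j<k$. Combine (2) with Proposition 2. □

## 3 Limits of Other Valid Inequalities

We now construct fractional points that survive large families of cuts. For use in Section 4, the construction allows some arcs to be decided in advance.

Choose a small $\eta>0$ and put $M=\lceil\eta^{-4}\rceil$. Then choose $\beta>0$, and finally $\gamma>0$, each sufficiently small in terms of the earlier constants. Constants in $O(\cdot)$ do not depend on these choices. Constants in $O_*(\cdot)$ may depend on $\eta$ and $\beta$, but not on $\gamma$ or $n$.

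### 3.1 Partial Plans

For $1\le l\le6M$, *cell* $l$ on either side consists of the nodes with weight in $\big((l-1)B/(6M),\,lB/(6M)\big]$. Put $h=n/(6M)$, and call a node *large* if $w_v\ge B/2$. By Chernoff's bound, the following hold whp. We assume them from now on.

- (T1) Every cell has $(1+o(1))h$ nodes. Every node has $(p+o(1))h$ cheap arcs to each cell on the other side.
- (T2) All $I\subseteq S$ and $J\subseteq T$ are joined by $p|I||J|+o(n^2)$ cheap arcs.

**Proposition 3.** *Let the numbers $0\le r_v\le w_v$ have equal totals on the two sides, with $r_v\ge\eta w_v$ for all but $3\beta n$ nodes. Let $H$ contain all but $3\beta n$ of the cheap arcs at every node with $r_v>0$. Then there is a flow on $H$ with node totals $r$ and $x_{ij}\le Kr_ir_j/(nB)$, where $K=K(\eta)$.*

*Proof.* Put $\kappa=p\eta/20$ and $K=32/(p\kappa^4)$, and use the stated bounds as capacities. By the max-flow min-cut theorem, we need the capacity between $I\subseteq S$ and $J\subseteq T$ to be at least $r(I)+r(J)-r(S)$. We may assume that this number is positive and, by symmetry, that $r(I)\le r(J)$. Then $r(T\setminus J)<r(I)$, and it suffices to find capacity $r(I)$.

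Suppose $r(I)\le\kappa nB$. By (T1), each $i\in I$ with $r_i>0$ has at least $pn/3$ neighbors $j$ in $H$ with $r_j\ge\eta B/2$. At most $pn/10$ of them lie outside $J$. The capacity is therefore at least $Kr(I)p\eta/10\ge r(I)$.

Otherwise, each of $I$ and $J$ has at least $\kappa n/2$ nodes with $r_v\ge\kappa B/2$. By (T2), these are joined by at least $p\kappa^2n^2/8$ arcs of $H$. Their capacity is at least $nB\ge r(I)$. □

A *plan* consists of a set $G$ of undecided cheap arcs, together with values $y_e\in\{0,1\}$ and $0\le x_e\le m_ey_e$ on all other arcs. Its cost is $\sum_{e\notin G}f_ey_e$. The residual weights $w'_v=w_v-x(\delta(v)\setminus G)$ must be nonnegative. A node is *live* if $w'_v>0$ and *intact* if $w'_v=w_v$. We require that

- $G$ joins only live nodes;
- all but $\beta n$ nodes are intact;
- at each live node, all but $2\beta n$ of the cheap arcs belong to $G$.

Put $m'_{ij}=\min\{w'_i,w'_j\}$. A *subproblem* is obtained from (1) by fixing some $y$-variables. It is *compatible* with a plan if it fixes no arc of $G$ and its fixings agree with the plan. The *empty plan* has all cheap arcs in $G$ and zeros elsewhere. It is compatible with (1).

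We link cells on opposite sides in one of two ways.

*Pairs.* Link source cell $l$ to sink cell $l$ for $\eta M\le l<6M$.

*Triples.* For $\eta M\le l\le M-2$, link cell $3M+l$ to the opposite cells $3M-l$ and $2l+2$. Link cell $5M+l$ to the opposite cells $5M-l$ and $2l+3$. Do this on both sides. This is the nested pattern of Skolem (1957), and no cell is used twice. Call the first cell of each triple its *center* and the other two its *leaves*. Nodes $v,u,u'$ from a center and its two leaves satisfy

$$\max\{w_u,w_{u'}\}\le w_v\le w_u+w_{u'}\le(1+O(\eta^3))w_v.\tag{3}$$

A node is *regular* if it is intact and lies in a linked cell. All but $O(\eta n)$ nodes are regular. A *link arc* is an arc of $G$ between regular nodes in cells linked to each other. By (T1), a regular node has $(1\pm\eta^3)ph$ link arcs to each cell linked to its own. Let $\ell_e=1/(ph)$ on link arcs, and $\ell_e=0$ elsewhere. Then $\sum_e\ell_e$ is at most $(1+O(\eta))n$ for pairs, and at most $(4/3+O(\eta))n$ for triples.

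**Proposition 4.** *For every plan and either linking, there is a flow $x=x^1+x^0$ on $G$ with node totals $w'$ such that*

$$x^1_e=(1-4\eta)m_e\ell_e,\qquad \eta x^1_e+\eta m'_e/n\le x^0_e=O_*(m'_e/n),\qquad \sum_{e\in G}x^0_e/m'_e=O(\eta n).$$

*Proof.* At a regular node, $x^1(\delta(v))=(1-4\eta)(1\pm O(\eta^3))w_v$. At any other node this total is zero. Place $(1+\eta)x^1_e+\eta m'_e/n$ on every arc of $G$. Each node is left with a remainder $r_v\in[\eta w'_v,w'_v]$, which we route by Proposition 3. This gives the first two claims. Finally,

$$\sum_{e\in G}\frac{x^0_e}{m'_e}\le\sum_{v\text{ live}}\frac{x^0(\delta(v))}{w'_v}.$$

A regular node contributes $O(\eta)$ to the right-hand side, and any other live node contributes 1. □

### 3.2 Minimal Covers

**Proposition 5.** *Every plan extends, at an additional cost of at most $(1+O(\eta))n$, to an LP-feasible point that satisfies all LCIs of the node knapsacks of all compatible subproblems.*

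*Proof.* Use the linking by pairs. On $G$, take $x$ from Proposition 4 and put $y_e=(1+\eta)\ell_e+x^0_e/m'_e$. At each live node that is not regular, raise $y$ to 1 on two arcs of $G$ to large nodes. The point is LP-feasible and has the stated cost.

At a node that is not regular, $y$ dominates a binary solution of the node knapsack that agrees with the plan. It therefore satisfies every VI of that knapsack in a compatible subproblem.

Now let $v$ be regular. After the fixings, its knapsack has the form $\sum m_ey_e\ge\lambda$ with $\lambda\le w_v$. A set $C$ is a cover exactly when the unfixed arcs outside $C$ have total capacity less than $\lambda$.

Some arc $e^*\in G$ joins $v$ to cell $6M$, and so $m_{e^*}=w_v$. Every cover contains $e^*$, and opening $e^*$ alone satisfies the knapsack. Substituting this solution into an LCI gives $\sum_{e\notin C}\alpha_e\le0$. The LCI thus reduces to $y(C)\ge1$.

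Any two link arcs at $v$ have total capacity at least $w_v$, so $C$ omits at most one of them. Hence $y(C)\ge(1+\eta)(1-\eta^3-o(1))\ge1$. □

### 3.3 Sparse Inequalities

The triples in (3) look feasible from each of their nodes, although they need not be zero-sum. We show that no sparse inequality can exploit the difference.

**Proposition 6.** *Every plan extends, at an additional cost of at most $(4/3+O(\eta))n$, to an LP-feasible point with the following property. It satisfies every inequality that involves at most $\gamma n^2$ arcs and is valid for some compatible subproblem.*

*Proof.* Use the linking by triples. On $G$, take $x$ from Proposition 4 and put

$$y_e=\ell_e+35x^0_e/m'_e.\tag{4}$$

This point is LP-feasible and has the stated cost. Consider an inequality as in the statement, and substitute the values of the plan. It becomes $\alpha\cdot x+\alpha'\cdot y\ge\alpha_0$, supported on at most $\gamma n^2$ arcs of $G$.

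Call a node *busy* if it meets more than $\sqrt\gamma n$ of these arcs, and *quiet* otherwise. At most $2\sqrt\gamma n$ nodes are busy. Let $E$ consist of the support and all arcs of $G$ at busy nodes. A quiet node meets at most $3\sqrt\gamma n$ arcs of $E$. Define

$$\Lambda=\{\xi\in\mathbb R^E:\ |\xi_e|\le x^0_e\text{ for all }e,\quad \xi(\delta(v))=0\text{ for all busy }v\}.$$

Choose $\xi\in\Lambda$ minimizing $\alpha\cdot\xi$, and put $x'=x+\xi$ on $E$. We shall construct a random flow $X$ on $G$ with node totals $w'$ such that

$$\Pr(X_e>0)\le y_e,\qquad|\mathbb EX_e-x'_e|\le x^0_e/2\qquad\text{for all }e\in E.\tag{5}$$

This suffices. Both $\mathbb EX$ and $x'$ have total $w'_v$ at each busy node, so $\mathbb EX-x'\in\frac12\Lambda$ on $E$. Since $\Lambda=-\Lambda$,

$$\alpha\cdot\mathbb EX\le\alpha\cdot x+\tfrac12\,\alpha\cdot\xi\le\alpha\cdot x.$$

Open the arcs used by $X$, and open further arcs at random so that each $e\in E$ is open with probability exactly $y_e$. Every outcome is feasible for the subproblem. Taking expectations gives $\alpha_0\le\alpha\cdot x+\alpha'\cdot y$.

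*Step 1: A random star at each busy node.* Let $v$ be busy, and put $t=x^0(\delta(v))/w'_v$. Then $t\ge\eta$, and $t=1$ unless $v$ is regular.

With probability $1-t$, choose one uniformly random link arc from $v$ to each linked cell. A leaf node ships its whole weight on its one arc. A center node divides its weight between its two arcs in proportion to their capacities. By (3), the capacities are respected. This case uses $e$ with probability at most $\ell_e$. Its contribution to the mean flow is $(1\pm O(\eta^3))x^1_e$, which is within $x^0_e/8$ of $x^1_e$.

With probability $t$, put $q_e=(x^0_e+\xi_e)/t$ on $\delta(v)\cap G$, so that $\sum_eq_e=w'_v$. Let $Q=\sum_eq_e/m'_e$, and note that $1\le Q=O_*(1)$. Draw arcs independently with probabilities $q_e/(m'_eQ)$. Each draw of $e$ adds $m'_e/16$ to its flow. Stop when the total reaches $w'_v$, truncating the last addition.

An addition has mean $w'_v/(16Q)$ and is at most $w'_v/16$. By Wald's identity, the expected number of draws is at most $17Q$. The expected number begun while the total is at most $15w'_v/16$ is at least $15Q$, and these draws are not truncated. The mean flow on $e$ is therefore within $q_e/16$ of $q_e$. After multiplication by $t$, this case contributes a mean flow within $x^0_e/8$ of $x^0_e+\xi_e$. It uses $e$ with probability at most $34x^0_e/m'_e$.

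In total, the star has mean flow within $x^0_e/4$ of $x'_e$. The expected number of draws of a given arc is $O_*(1/n)$. The expected number of pairs of draws giving two specified arcs, equal or not, is $O_*(1/n^2)$. The last bound holds because, after any draw, the expected number of further draws is $O_*(1)$.

*Step 2: Removing conflicts.* Sample the stars independently. Also select, independently, each $e\in E$ whose ends are both busy or both quiet. Select it with probability $x'_e/m'_e$, and give it flow $m'_e$. This probability is at most $\ell_e+2x^0_e/m'_e=O_*(1/n)$.

Call the stars and the selected arcs *pieces*. Discard

- each selected arc that shares a node with another selected arc;
- each star that repeats an arc, contains a second busy node, or shares a node with another piece;
- all pieces, if together they touch more than $\beta n$ nodes.

At any node, only $O(\sqrt\gamma n)$ arcs can be selected or can belong to the star of another node. A given node is therefore hit in one of these ways with probability $O_*(\sqrt\gamma)$. The expected number of touched nodes is $O_*(\sqrt\gamma n)$.

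Apply the pair bound from Step 1, the independence of the pieces, and Markov's inequality for the last rule. A given star is discarded with probability $O_*(\sqrt\gamma)$. For an arc from a busy to a quiet node, the expected number of its discarded draws is $O_*(\sqrt\gamma/n)$. Any other arc of $E$ is selected and then discarded with probability $O_*(\sqrt\gamma/n)$. The retained pieces are node-disjoint.

*Step 3: Completing the flow.* Process the busy nodes that are not fully served, one at a time. Divide the remaining weight of each equally among three random neighbors in $G$ that are quiet, large, intact, and so far untouched. There are always at least $pn/4$ candidates. A given arc is thus used in this way with probability $O_*(\sqrt\gamma/n)$, and it carries at most $m'_e$.

All busy nodes are now served, and all but $3\beta n$ nodes retain their original weight. Proposition 3 completes the flow on $G\setminus E$.

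Discarding and repair change the intended mean flow on each $e\in E$ by $O_*(\sqrt\gamma)m'_e/n$. They increase its probability of use by at most $O_*(\sqrt\gamma/n)$. Since $x^0_e\ge\eta m'_e/n$, both parts of (5) hold when $\gamma$ is small enough. □

### 3.4 Comparison of the Bounds

Let $P^0$ be the projection of the LP relaxation onto the $y$-variables. Let $P^t$ be its $t$-th Chvátal–Gomory closure.

**Theorem 2.** *For every $\varepsilon>0$ there is $\gamma>0$ such that a random instance satisfies the following whp.*

*(a) Both $Z_{LP}$ and $Z_{MC}$ equal $n+o(n)$.*

*(b) $Z_\gamma\le Z_{2P}+\varepsilon n$.*

*(c) $\min\{f\cdot y:y\in P^{\lfloor\gamma n\rfloor}\}\le Z_{2P}+\varepsilon n$.*

*(d) The fraction $(Z_{2P}-Z_{LP})/(Z_{IP}-Z_{LP})$ is $1-o(1)$ if $B=o(n^2)$. It is bounded away from 1 if $B/n^2$ is bounded away from zero. It equals $\frac{k}{3(k-2)}+o(1)$ if $n^{k-2}\ll B\ll n^{k-1}$ for a fixed $k\ge4$.*

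*Proof.* (a) Use Proposition 1, apply Proposition 5 to the empty plan, and let $\eta\to0$.

If $B\le n^{3/2}$, parts (b) and (c) follow from Theorem 1(b), since their left-hand sides are at most $Z_{IP}$. Otherwise $\mathbb EW\le n^2/B=o(n)$, and so $Z_{2P}\ge4n/3-o(n)$ whp. We prove (b) and (c) in this second case.

(b) Apply Proposition 6 to the empty plan.

(c) We use a scaling argument in the manner of Bienstock and Zuckerberg (2006). By induction, each $P^t$ is upward closed in the unit cube, and only cuts with nonnegative integer coefficients are needed to form $P^{t+1}$. Indeed, variables with negative coefficients can be set to 1 when minimizing the left-hand side of a cut.

Take the point (4) for the empty plan, and add $\eta/n$ to every coordinate. Call the result $y^0$, and put $y^t=(1+2/(\gamma\eta n))^ty^0$. For $t\le\gamma\eta^2n$, this point lies in the cube and costs at most $(4/3+O(\eta))n$.

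We show by induction that $y^t\in P^t$. Let $\alpha\cdot y\ge q$ be a cut defining $P^t$, with $\alpha\ge0$ integral.

- Suppose $q\le\gamma\eta n$. If $\alpha$ involves at most $\gamma n^2$ arcs, then $y^0$ satisfies the cut by Proposition 6. If it involves more, then $\alpha\cdot y^0\ge\gamma\eta n\ge q$.
- Suppose $q>\gamma\eta n$. Since $\alpha\cdot y^{t-1}>q-1$, we get $\alpha\cdot y^t\ge(q-1)(1+2/q)\ge q$.

Replacing $\gamma$ by $\gamma\eta^2$ proves (c).

(d) Each 2PCI involves only $n$ arcs, so Proposition 6 gives $Z_{2P}\le4n/3+o(n)$ for every $B$. Combine this with (a), Proposition 1, and Theorem 1. □

**Remark 1.** *When $n\ll B$, Theorems 1 and 2 extend to variable costs $c_{ij}\ge0$, with $W$ replaced by 0. Assume that the pairs $(f_{ij},Bc_{ij})$ are i.i.d. with a fixed bounded distribution, and that the supports of $f_{ij}$ and $f_{ij}+Bc_{ij}$ both have least point 1. Since $0\le c_{ij}x_{ij}\le Bc_{ij}y_{ij}$, every bound lies between those of two pure problems, to which the same estimates apply.*

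## 4 Size of Branch-and-Cut Trees

We consider trees that branch on single $y$-variables, in any order. Each subproblem inherits the cuts of its ancestors. A tree *certifies* $z$ if the relaxation at every leaf is infeasible or has value at least $z$. A tree that solves (1) certifies $Z_{IP}$.

The least number of subproblems in a tree certifying $z$ is denoted as follows.

| Symbol | Cuts allowed at each subproblem |
|---|---|
| $\tau_{LP}(z)$ | none |
| $\tau_{MC}(z)$ | all LCIs of its node knapsacks, after the fixings |
| $\tau_{2P}(z)$ | the $2n$ inequalities (2PCI) |
| $\tau_\gamma(z)$ | all inequalities valid for it that involve at most $\gamma n^2$ arcs |

**Theorem 3.** *For every $\varepsilon>0$ there is $\gamma>0$ such that, whp, a random instance satisfies the following for all $z\in[n,Z_{IP}]$.*

*(a) $n^{2(z-n)-\varepsilon n}\le\tau_{LP}(z)\le n^{2(z-n)+\varepsilon n}$.*

*(b) $\tau_{MC}(z)\ge n^{z-n-\varepsilon n}$.*

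*(c) $\tau_\gamma(z)\ge n^{z-4n/3-\varepsilon n}$.*

*(d) If $B=o(n^2)$ and $z\le Z_{IP}-\varepsilon n$, then $\tau_{2P}(z)=1$. If $B/n^2$ is bounded away from zero and $z\ge4n/3$, then $\tau_{2P}(z)\le n^{3(z-4n/3)+\varepsilon n}$.*

*Proof.* We use $z=O(n)$ and $\binom{n^2}{j}\le n^j\exp(n)$ throughout. At a subproblem, $F$ denotes the set of arcs fixed to 1.

*Upper bounds in (a) and (d).* The first claim of (d) is Theorem 1(b). For the other two bounds, process the nodes one at a time, branching on all unfixed arcs at the current node. Choose as the next node an unprocessed endpoint of $F$ whenever one exists. Stop branching when the relaxation is infeasible or has value at least $z$.

At a feasible subproblem, all components of $F$ but at most one are completely processed, and hence zero-sum. Suppose that $F$ has $j$ arcs and $c$ components. It then touches at most $j+c$ nodes. Adding $y(\delta(v))\ge1$ over the untouched nodes shows that the LP value is at least

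$$j+\frac{2n-j-c}{2}=n+\frac{j-c}{2}.\tag{6}$$

With the 2PCIs, use the multipliers of Proposition 1 at the untouched nodes. The value is then at least

$$\frac{4n}{3}-W+\frac{j-2c}{3}.\tag{7}$$

In the free model, $c-1$ given disjoint sets are all zero-sum with probability at most $B^{1-c}$. Apply Markov's inequality with a factor $\exp(n)$, which also absorbs the conditioning. Whp, for all $j$ and $c$, there are at most $n^{j+o(n)}B^{-c}$ possible sets $F$.

A subproblem is determined by $F$ and its depth. Without cuts, (6) shows that we branch only when $j-c<2(z-n)$. Since $B\ge c_0n$, the upper bound in (a) follows. In the second case of (d), $W=o(n)$, and (7) shows that we branch only when $j-2c<3(z-4n/3)+o(n)$. The claimed bound follows from $B=\Omega(n^2)$.

*Lower bound in (a).* We construct many feasible solutions in which almost every open arc is about half full.

In each pair of cells with the same index $l\ge\eta M$, build disjoint cheap paths with $2\lceil1/\eta\rceil$ nodes, each starting at a source. Start no further path once fewer than $2\eta h$ unused nodes remain on either side. At every step, choose a node that has at least $p\eta h/2$ cheap arcs to unused nodes of the opposite cell. By (T2), this excludes only $o(n)$ nodes, so each step offers at least $p\eta h/4$ choices.

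There are $(2-O(\eta))n$ steps and $O(\eta n)$ paths. Forgetting the order of the paths leaves at least $n^{(2-O(\eta))n}$ path systems.

Along each path, ship half of the first node's weight on the first arc, and let every interior node pass on its remainder. The weights on a path differ by a factor $1+O(\eta^3)$. Every arc of the path therefore carries $(1/2\pm O(\eta^2))m_e$. Serve the path ends and the unused nodes by a forest with $O(\eta n)$ arcs.

Each resulting solution has at most $(2+O(\eta))n$ arcs, and so contains at most $2^{3n}$ path systems. We thus obtain at least $n^{(2-O(\eta))n}$ distinct feasible vectors $y$.

Follow one of them to its leaf. Keep its flow, and replace $y_e$ by $x_e/m_e$ outside $F$. This point is feasible for the leaf relaxation and costs at most $n+|F|/2+O(\eta n)$. Hence $|F|\ge2(z-n)-O(\eta n)$. On the other hand, at most $n^{(2+O(\eta))n-|F|}$ of our vectors contain $F$. The number of leaves is therefore at least $n^{2(z-n)-O(\eta n)}$.

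*Parts (b) and (c).* We use a counting form of the Prover–Delayer method (Beyersdorff et al., 2010). Descend the tree while maintaining a compatible plan, starting from the empty plan.

If the tree branches on an arc outside $G$, follow the value in the plan. If it branches on $e\in G$, call the branching *free*, and allow either answer. Remove $e$ from $G$, record the answer as $y_e$, and set $x_e=0$.

When a node $v$ has met $\lceil\beta n\rceil$ free branchings, retire it. To do so, open three arcs of $G$ from $v$ to large intact nodes, and ship $w'_v/3$ on each. Close its other arcs in $G$, and remove all its arcs from $G$. The three neighbors exist by (T1), and they remain live.

During the first $L=\lfloor\beta^2n^2/8\rfloor$ free branchings, at most $\beta n/4$ nodes retire. So at most $\beta n$ nodes cease to be intact, and each live node loses at most $2\beta n$ arcs. We therefore always have a plan. If at most $g$ free answers are 1, its cost is at most $(1+\eta)g+O(\beta n)$.

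Put $z_0=n$ for (b) and $z_0=4n/3$ for (c). By Proposition 5 or 6, respectively, the current relaxation is feasible and has value at most

$$z_0+(1+\eta)g+O(\eta n).$$

This accounts for inherited cuts, because all ancestors are also compatible with the plan. The displayed value is less than $z$ for some integer $g=z-z_0-O(\eta n)$. We may assume $g\ge1$, since otherwise there is nothing to prove.

No descent with at most $g$ answers equal to 1 can now reach a leaf within its first $L$ free branchings. Different answer sequences lead to different subproblems. The tree thus has at least $\binom Lg\ge(L/g)^g\ge n^{g-o(n)}$ subproblems. Taking $\eta$ small proves (b) and (c). □

**Example 2.** *Let the costs be uniform on $[200,800]$, and let $B=\lceil n^{3/2}\rceil$. Whp, the optimal value is $(800/3+o(1))n$. The LP bound is $(200+o(1))n$, with or without LCIs, which is asymptotically 75% of the optimum. The smallest branch-and-bound tree has size $n^{(2/3+o(1))n}$. Even certifying 90% of the optimum takes at least $n^{(1/5-o(1))n}$ subproblems when all LCIs are available. With the $2n$ 2PCIs, the root certifies every fixed percentage below 100.*

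## 5 Conclusions

In our random model, the advantage of non-minimal covers over up-lifted minimal covers is a constant fraction of the optimal value. One 2PCI per node closes the gap to first order exactly when $B=o(n^2)$. Smaller covers, higher partition levels, and arbitrary sparse cuts give no further first-order improvement of the root bound. Once $B$ is of order $n^2$ or more, variable branching needs $n^{\Omega(n)}$ subproblems even with all cuts on $o(n^2)$ arcs.

These results are asymptotic and assume $B\ge c_0n$. They do not predict the numerical gaps on the published instances, where $B=20$ and $n$ is small. The tree bounds also do not cover branching on general disjunctions. Finally, the exponent of the smallest tree is determined exactly for plain branch-and-bound. It is determined only within a factor of 2 with LCIs, and within a factor of 3 with sparse cuts when $B=\Omega(n^2)$. Closing these two gaps remains open.

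## References

Agarwal, Y. and Aneja, Y. (2012). Fixed-charge transportation problem: Facets of the projection polyhedron. *Operations Research*, 60(3):638–654.

Anand, G., Jayaswal, S., and Srirangacharyulu, B. Facets of the knapsack polytope from non-minimal covers. Preprint.

Balas, E. (1975). Facets of the knapsack polytope. *Mathematical Programming*, 8:146–164.

Balas, E. and Zemel, E. (1978). Facets of the knapsack polytope from minimal covers. *SIAM Journal on Applied Mathematics*, 34(1):119–148.

Basu, A., Conforti, M., Di Summa, M., and Jiang, H. (2023). Complexity of branch-and-bound and cutting planes in mixed-integer optimization. *Mathematical Programming*, 198:787–810.

Beyersdorff, O., Galesi, N., and Lauria, M. (2010). A lower bound for the pigeonhole principle in tree-like resolution by asymmetric Prover–Delayer games. *Information Processing Letters*, 110(23):1074–1077.

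Bienstock, D. and Zuckerberg, M. (2006). Approximate fixed-rank closures of covering problems. *Mathematical Programming*, 105(1):9–27.

Chen, Y., Li, S., and Liang, Z. (2025). Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037.

Chvátal, V. (1980). Hard knapsack problems. *Operations Research*, 28(6):1402–1411.

Dey, S. S., Dubey, Y., and Molinaro, M. (2023). Branch-and-bound solves random binary IPs in poly$(n)$-time. *Mathematical Programming*, 200:569–587.

Dey, S. S., Molinaro, M., and Wang, Q. (2015). Approximating polyhedra with sparse inequalities. *Mathematical Programming*, 154:329–352.

Faenza, Y., Malinović, I., Mastrolilli, M., and Svensson, O. (2018). On bounded pitch inequalities for the min-knapsack polytope. arXiv:1801.08850.

Frieze, A. and Pegden, W. (2017). Separating subadditive Euclidean functionals. *Random Structures & Algorithms*, 51(3):375–403.

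Gross, O. and Wagner, R. (1950). A continuous Colonel Blotto game. RAND Research Memorandum RM-408.

Hunsaker, B. and Tovey, C. A. (2005). Simple lifted cover inequalities and hard knapsack problems. *Discrete Optimization*, 2(3):219–228.

Kahn, J. (1996). A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Structures & Algorithms*, 8(2):149–157.

Roberti, R., Bartolini, E., and Mingozzi, A. (2015). The fixed charge transportation problem: An exact algorithm based on a new integer programming formulation. *Management Science*, 61(6):1275–1291.

Skolem, T. (1957). On certain distributions of integers in pairs with given differences. *Mathematica Scandinavica*, 5:57–68.
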